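\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\title{A Dichotomy for Radar Ambiguity Function Synthesis\\ at Large Time--Bandwidth Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radar waveform design asks for a pulse whose ambiguity function (AF) has a prescribed magnitude. We study when such pulses exist as the time--bandwidth product, of order $N$, tends to infinity. The specification is a fixed, nonzero, even, square-integrable sidelobe profile at level $1/N$, on a zone whose dimensions are proportional to the duration and the bandwidth. If the origin is interior to the zone, no such profile is attainable: the relative mean-square error of the squared magnitude stays bounded away from zero, even if a disc of any fixed area around the mainlobe is ignored. In particular, the ideal thumbtack cannot be approached in this sense. If the zone stays away from the origin, every such profile of sufficiently small volume is attainable. For a symmetric pair of small convex zones the largest attainable volume is exactly $1/2$. The obstruction is a quantitative trade-off: an AF with little ripple on any zone must have strong sidelobes near the origin. These cannot lie below a square-integrable envelope if the ripple tends to zero, and a nonlinear frequency-modulated pulse shows that this is sharp among power-law envelopes. In the discrete model, every long phase code that fills at most half a period deviates from a Doppler-flat pedestal by at least $1.9\%$ in root mean square.
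\end{abstract}

\noindent\textbf{Keywords:} Ambiguity function, Gowers norms, radar waveforms, synthesis problem, thumbtack.

\section{Introduction}
A radar receiver compares each echo with delayed and frequency-shifted copies of the pulse it has sent. For a pulse $x\in L^2(\R)$ of unit energy, the outcome is described by Woodward's \emph{ambiguity function} (AF) \cite{woodward53},
\begin{equation}
A(z)=|\chi(z)|^2,\qquad \chi(z)=\int_\R x\big(t+\tfrac\tau2\big)\overline{x\big(t-\tfrac\tau2\big)}\,e^{-2\pi\ii ft}\,dt,\qquad z=(\tau,f).
\label{eq:af}
\end{equation}
Its central peak sets the resolution. Its sidelobes measure how strongly one target masks another. Write
\[
\F h(\tau',f')=\iint h(\tau,f)\,e^{2\pi\ii(f\tau'-\tau f')}\,d\tau\,df
\]
for the symplectic Fourier transform, a unitary involution of $L^2(\R^2)$. Every AF has the following properties.
\begin{description}
\item[P1] $0\le A(z)\le A(0)=1$.
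\item[P2] The volume is $\int A=1$.
\item[P3] $A(-z)=A(z)$.
\item[P4] $\F A=A$ (Siebert's theorem \cite{siebert}).
\end{description}

The \emph{synthesis problem} of Wilcox \cite{wilcox} and Sussman \cite{sussman} is to find a pulse whose AF has a given shape. We consider it for pulses of large time--bandwidth product. Choose the unit of time so that the duration and the bandwidth are both of order $\sqrt N$. The mainlobe then has area of order $1/N$, and the sidelobes spread over an area of order $N$ at a mean level of order $1/N$. A designer who wants the sidelobes to follow a profile $G$ on a zone $\Omega$ asks for
\begin{equation}
A(z)\approx N^{-1}G(z/\sqrt N),\qquad z\in\sqrt N\,\Omega .
\label{eq:spec}
\end{equation}
The best known example is the \emph{ideal thumbtack}, a spike on a ripple-free pedestal:
\begin{equation}
\frac{\sinc^2(\sqrt N\tau)\sinc^2(\sqrt Nf)+N^{-1}G_0(z/\sqrt N)}{1+N^{-1}},\qquad G_0(\zeta)=(1-|\zeta_1|)_+(1-|\zeta_2|)_+ .
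\label{eq:thumbtack}
\end{equation}
This function satisfies \textbf{P1}--\textbf{P4} exactly. Noise-like pulses produce a thumbtack on average \cite{woodward67}, but the pedestal of a typical realization fluctuates strongly. Can a better design remove these fluctuations as $N$ grows? More generally, which specifications \eqref{eq:spec} can be met?

\subsection{Prior art}
Pinilla, Mishra, Sadler and Arguello \cite{pmsa} treat design from a specified AF as phase retrieval. They study uniqueness for time- or band-limited signals and give a non-convex reconstruction algorithm. Convex methods followed in \cite{wavemax,wavex}, and earlier uniqueness results appear in \cite{bgj}. The recovery guarantees in this line of work assume that the data are the AF of some waveform. They leave open whether a shape drawn by a designer is close to one, and that question is the starting point of this paper.

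The classical restrictions on shape concern the height and the volume of the sidelobes. Price and Hofstetter \cite{price} derived their clear-area bounds from positivity and the self-transform property. Bounds of Welch and Levenshtein type \cite{meng,das} control the peak sidelobe of a sequence in a zone. Such results say how low a pedestal can be, and do not say how smooth it can be. No argument that uses only \textbf{P1}--\textbf{P4} can exclude \eqref{eq:thumbtack}. Lieb's inequality \cite{lieb} and the work of Eisner and Tao \cite{eisner} concern large values of $\int A^2$, whereas a smooth pedestal makes this quantity small.

Two constructions suggest that ripple might be removable. On the periodic $N\times N$ grid with $N\ge5$ prime, the cubic-phase sequence of Alltop \cite{alltop} has an AF that is exactly constant at all nonzero delays. At a single delay, the Doppler cut of a phase code can be made asymptotically flat on the whole circle, by using chirps \cite{schmidt} or the ultraflat polynomials of Kahane \cite{kahane}. Table~\ref{tab:prior} summarizes the comparison. We know of no earlier result that forces ripple in the pedestal.

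\begin{table}[t]
\centering\small
\caption{Comparison with prior art}
\label{tab:prior}
\begin{tabular}{p{3.4cm}p{4.4cm}p{6.9cm}}
\toprule
\textbf{Approach}&\textbf{Setting}&\textbf{Conclusion}\\
\midrule
Volume and peak bounds \cite{price,meng,das}&Continuous pulses, sequences&The sidelobes in a zone cannot all be low.\\
Cubic phase \cite{alltop}&Periodic, critically sampled&The pedestal is flat on the grid at nonzero delays.\\
Phase retrieval \cite{pmsa,wavemax,wavex}&Data come from a waveform&Uniqueness and reconstruction.\\
This paper&Continuous pulses, fixed nonzero even profile in $L^2$, $N\to\infty$&In mean square, no profile is attainable around the origin. Away from it, all profiles of small volume are.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We consider pulses whose energy is asymptotically confined to a duration and a bandwidth of order $\sqrt N$. Our main result, Theorem~\ref{thm:main}, is a trade-off. Suppose that \eqref{eq:spec} holds on some zone with small relative $L^1$ error $\varepsilon$. Then $N\int A^2$ is bounded below, independently of $\varepsilon$, on the annulus
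\[
r<|z|<C\sqrt{N/\log(1/\varepsilon)},
\]
for every fixed $r$ and all large $N$. As the error decreases, this amount has to fit into a smaller fraction of the pedestal, so the sidelobes near the origin must rise.

For nonzero, even, square-integrable profiles and the mean-square error, this leads to a dichotomy. If $0$ is interior to $\Omega$, no profile is attainable (Corollary~\ref{cor:nogo}). If $0$ lies outside the closure of $\Omega$, every profile is attainable after multiplication by a small enough constant. We find the best constant when $\Omega$ is a symmetric pair of small convex sets (Theorem~\ref{thm:free}). The obstruction also applies to the amplitude least-squares cost used in \cite{pmsa}, provided that the sidelobes near the origin lie below a square-integrable envelope (Corollary~\ref{cor:ceiling}).

The proof of the trade-off has two steps. First, the complex function $\chi$ is essentially band-limited, so wherever its modulus is nearly constant it is locally close to a plane wave. Second, an identity of Sussman shows that the total plane-wave content of $\chi$ is controlled by the values of $A$ near the origin. We measure this content by a local version of the Gowers $U^2$ norm \cite{gowers}.

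Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:origin} and~\ref{sec:away} treat the two kinds of zone. Section~\ref{sec:modulated} shows that a nonlinear frequency-modulated (NLFM) pulse lies at the threshold of the obstruction, and gives an explicit bound for phase codes in the discrete model of \cite{pmsa}. Section~\ref{sec:summary} concludes. The longer proofs are in the appendices.

Throughout, $L=\sqrt N$, $B_r$ is the open disc of radius $r$ about the origin, $|\Omega|$ is area, $t_+=\max(t,0)$, and $\sinc t=\sin(\pi t)/(\pi t)$. The ordinary Fourier transform of $x$ is $\hat x$. The letter $C$ denotes constants that may change from line to line, with subscripts for the parameters on which they depend. The cross-ambiguity function $\chi_{x,y}$ is defined as in \eqref{eq:af} with $y$ in the conjugated factor, and $\chi_x=\chi_{x,x}$. It satisfies $\|\chi_{x,y}\|_2=\|x\|_2\|y\|_2$ \cite{groechenig}.

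\section{Problem Formulation}
\label{sec:problem}
\subsection{Waveforms and specifications}
A \emph{family} is a sequence $(x_N)$ of unit-energy waveforms, indexed by any infinite set of positive integers $N$.

\begin{definition}[Admissibility]
A family is $D$-admissible, for a constant $D>0$, if
\[
\int_{|t|>DL}|x_N(t)|^2dt+\int_{|f|>DL}|\hat x_N(f)|^2df\longrightarrow0 .
\]
Its normalized AF is $a_N(\zeta)=N\,|\chi_{x_N}(L\zeta)|^2$, a probability density on $\R^2$.
\end{definition}
Taking the duration equal to the bandwidth costs no generality, because a dilation of the pulse changes the AF by an area-preserving dilation of the plane. We assume nothing about the envelope, the modulation or the smoothness of the pulses.

\begin{definition}[Attainability]
A specification is a pair $(\Omega,G)$, where $\Omega=-\Omega$ is a bounded open subset of $\R^2$, and $G\in L^1(\Omega)$ is even and nonnegative with volume $V=\int_\Omega G>0$. A specification with $G\in L^2(\Omega)$ is attainable if, for some $D,r>0$ and some $D$-admissible family,
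\begin{equation}
\mathcal E_N:=\int_{\Omega\setminus B_{r/L}}|a_N-G|^2\longrightarrow0 .
\label{eq:error}
\end{equation}
\end{definition}
The excluded set is the disc $|z|<r$ in the original variables. It covers on the order of $r^2N$ resolution cells, so the specification leaves the mainlobe and a wide margin around it free. The profile $G$ does not depend on $N$. It describes a shape on the scale of the whole pedestal, as a design specification does.

\subsection{Auxiliary results}
The first lemma is a form of Sussman's identity \cite{sussman}. Its case $x=y$, $s=0$ is \textbf{P4}.

\begin{lemma}
\label{lem:sussman}
For $x,y\in L^2(\R)$ and $s,w\in\R^2$,
\[
\F\Big[\chi_{x,y}\big(\cdot+\tfrac s2\big)\overline{\chi_{x,y}\big(\cdot-\tfrac s2\big)}\Big](w)=\chi_x\big(w+\tfrac s2\big)\overline{\chi_y\big(w-\tfrac s2\big)} .
\]
\end{lemma}
\begin{proof}
Both sides are continuous in $x,y\in L^2$, so we may take Schwartz functions. Let $s=(\sigma,\phi)$ and $w=(\tau',f')$, and write the two factors on the left as integrals over $t$ and $t'$. Integration in $f$ forces $t-t'=\tau'$. In the variables $p=(t+t'+\tau)/2$ and $q=(t+t'-\tau)/2$, what remains is
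\begin{multline*}
\int x\big(p+\tfrac{\tau'}2+\tfrac\sigma4\big)\overline{x\big(p-\tfrac{\tau'}2-\tfrac\sigma4\big)}e^{-2\pi\ii(f'+\phi/2)p}dp\\
\times\int\overline{y\big(q+\tfrac{\tau'}2-\tfrac\sigma4\big)}\,y\big(q-\tfrac{\tau'}2+\tfrac\sigma4\big)e^{2\pi\ii(f'-\phi/2)q}dq ,
\end{multline*}
which is the right side.
\end{proof}

\begin{lemma}
\label{lem:spectrogram}
Let $\|x\|_2=1$, $\gamma(t)=2^{1/4}e^{-\pi t^2}$ and $\Gamma(z)=e^{-\pi|z|^2}$. If $Y,Y'$ are independent random points with density $|\chi_{x,\gamma}|^2$, then $Y-Y'$ has density $A*\Gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sussman} with $s=0$, the transform of the density of $Y-Y'$ is $|\chi_x|^2|\chi_\gamma|^2=A\Gamma$. By \textbf{P4}, this equals $\F(A*\Gamma)$.
\end{proof}

\begin{lemma}[Amrein and Berthier \cite{amrein}]
\label{lem:ab}
For every $R>0$ there is $C_R$ such that all $h\in L^2(\R^2)$ satisfy
\[
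\|h\|_2\le C_R\big(\|h\|_{L^2(\R^2\setminus B_R)}+\|\F h\|_{L^2(\R^2\setminus B_R)}\big).
\]
\end{lemma}

\section{Zones Containing the Origin}
\label{sec:origin}
The following theorem says that accuracy on any zone, however far from the origin, is paid for near the origin.

\begin{theorem}
\label{thm:main}
For every $D>0$ there are $\varepsilon_0\in(0,1)$ and $C_1>0$, and for every $r>0$ there is $c_r>0$ depending only on $r$, with the following property. Let $(x_N)$ be $D$-admissible, let $(\Omega,G)$ be a specification of volume $V$, and let $0<\varepsilon\le\varepsilon_0$. If
\begin{equation}
\limsup_{N\to\infty}\int_\Omega|a_N-G|\le\varepsilon V,
\label{eq:hyp}
\end{equation}
then
\begin{equation}
\liminf_{N\to\infty}\int_{r/L<|\zeta|<\delta}a_N(\zeta)^2\,d\zeta\ \ge\ c_r\frac{V^2}{|\Omega|},\qquad\text{where }\ \delta=\frac{C_1}{\sqrt{\log(1/\varepsilon)}} .
\label{eq:tradeoff}
\end{equation}
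\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The lower bound in \eqref{eq:tradeoff} does not depend on $\varepsilon$, while $\delta\to0$ with $\varepsilon$. This is incompatible with matching a square-integrable profile near the origin.

\begin{corollary}
\label{cor:nogo}
Let $(\Omega,G)$ be a specification with $0\in\Omega$ and $G\in L^2(\Omega)$. For all $D,r>0$ there is $c=c(\Omega,G,D,r)>0$ such that every $D$-admissible family satisfies $\liminf\mathcal E_N\ge c$. In particular, $(\Omega,G)$ is not attainable.
\end{corollary}
\begin{proof}
Remove a small closed disc about the origin from $\Omega$, so that the remaining set $\Omega'$ has $V'=\int_{\Omega'}G>0$. Put $\mu=V'\sqrt{c_r/|\Omega'|}$. Fix $\varepsilon\le\varepsilon_0$ so small that $B_\delta\subset\Omega$ and $\|G\|_{L^2(B_\delta)}\le\mu/2$.

Let $\Delta^2=\liminf\mathcal E_N$, and pass to a subfamily along which this is a limit. Suppose that $\Delta\sqrt{|\Omega'|}\le\varepsilon V'$. By the Cauchy--Schwarz inequality, \eqref{eq:hyp} then holds on $\Omega'$. Theorem~\ref{thm:main} and the triangle inequality give $\mu\le\Delta+\mu/2$. In all cases, therefore, $\Delta\ge\min\{\mu/2,\ \varepsilon V'/\sqrt{|\Omega'|}\}$.
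\end{proof}

\begin{remark}
\label{rem:thumbtack}
If $V=1$, as for the ideal thumbtack $G_0$ on $(-1,1)^2$, then $\mathcal E_N\to0$ is impossible for \emph{every} family, admissible or not. Indeed, it would give $\int_\Omega a_N\to1$. Let $\Omega\subset B_R$. By Lemma~\ref{lem:spectrogram}, $|Y-Y'|\le2RL$ with probability tending to one. Hence there are points $y_N$ such that $|Y-y_N|\le2RL$ with probability tending to one. The two marginals of $Y$ are $|x_N|^2$ and $|\hat x_N|^2$ convolved with a fixed Gaussian. A time--frequency shift by $-y_N$ therefore makes the family $3R$-admissible without changing $a_N$, and Corollary~\ref{cor:nogo} applies.
\end{remark}

The next corollary covers weaker error criteria and arbitrary zones. Its hypothesis is that the sidelobes near the origin are under control.

\begin{corollary}
\label{cor:ceiling}
Let $(x_N)$ be $D$-admissible. Suppose that $a_N(\zeta)\le H(\zeta)$ for $r/L<|\zeta|<1$, with $H\in L^2(B_1)$ independent of $N$. Then, for every specification $(\Omega,G)$,
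\[
\liminf_{N\to\infty}\int_\Omega|a_N-G|>0\qquad\text{and}\qquad\liminf_{N\to\infty}\int_\Omega\big(\sqrt{a_N}-\sqrt G\big)^2>0 .
\]
If $H$ is a constant, the first limit is at least $V\exp\big(-C_{D,r}(1+H^2|\Omega|/V^2)\big)$.
\end{corollary}
\begin{proof}
Choose $\varepsilon\le\varepsilon_0$ such that $\delta\le1$ and $\int_{B_\delta}H^2<c_rV^2/|\Omega|$. By Theorem~\ref{thm:main}, no subfamily satisfies \eqref{eq:hyp}, so the first limit is at least $\varepsilon V$. For constant $H$ we have $\int_{B_\delta}H^2=\pi C_1^2H^2/\log(1/\varepsilon)$, and the stated value of $\varepsilon$ works for large $C_{D,r}$. The claim for the second limit follows from $\int_\Omega|a_N-G|\le(1+\sqrt V)\|\sqrt{a_N}-\sqrt G\|_{L^2(\Omega)}$.
\end{proof}

Thus an admissible family with sidelobes $O(1/N)$ outside a fixed disc has ripple in every part of its pedestal. The conclusion concerns all such waveforms, so it applies to the output of any design algorithm.

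\section{Zones Away from the Origin}
\label{sec:away}
When the zone avoids the origin, the sidelobes required by Theorem~\ref{thm:main} can be placed outside it. The shape is then unrestricted.

\begin{theorem}
\label{thm:free}
Let $\Omega=-\Omega$ be a bounded open set with $0\notin\overline\Omega$.
\begin{enumerate}
\item[(a)] There is $v(\Omega)>0$ such that every specification $(\Omega,G)$ with $G\in L^2(\Omega)$ and $V\le v(\Omega)$ is attainable.
\item[(b)] Suppose that $\Omega=Z\cup(-Z)$, where $Z$ is open and convex and $\overline Z\cap(\overline Z-\overline Z)=\emptyset$. Then a specification $(\Omega,G)$ with $G\in L^2(\Omega)$ is attainable if and only if $V\le1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

The condition in (b) holds whenever the diameter of the convex set $Z$ is less than its distance from the origin. The construction adapts the principle of off-axis holography \cite{leith}. The waveform is the sum of a rectangular reference pulse and a train of much shorter pulses, whose spectra are the Doppler slices of $\sqrt G$. At most delays the reference overlaps exactly one short pulse, so the cross term reproduces one slice without interference.

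\section{Modulated Signals}
\label{sec:modulated}
\subsection{Nonlinear frequency modulation}
Corollary~\ref{cor:ceiling} applies to the envelope $H(\zeta)=C|\zeta|^{-\alpha}$ for every $\alpha<1$. It fails for $\alpha=1$, as the following example shows. The computation is the stationary-phase method that is standard in NLFM design \cite{fowle}.

\begin{proposition}
\label{prop:nlfm}
The pulses $x_N(t)=L^{-1/2}\one_{\{|t|\le L/2\}}e^{2\pi\ii t^3/(3L)}$ form a $1$-admissible family. They satisfy $a_N(\zeta)\le C/|\zeta|$ for all $\zeta\neq0$, and $a_N\to G$ in $L^1(\R^2)$, where
\[
G(\zeta)=\frac1{2|\zeta_1|}\one_{\{|\zeta_2|<|\zeta_1|(1-|\zeta_1|)\}} .
\]
\end{proposition}
\begin{proof}
The instantaneous frequency lies in $[0,L/4]$. Integration by parts gives $|\hat x_N(f)|\le CL^{-1/2}/|f|$ for $|f|\ge L$, which proves admissibility. We have $a_N=0$ for $|\zeta_1|\ge1$, and otherwise
\[
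a_N(\zeta)=N\Big|\int_{|s|\le(1-|\zeta_1|)/2}e^{2\pi\ii N(\zeta_1s^2-\zeta_2s)}ds\Big|^2 .
\]
Completing the square turns this into a Fresnel integral. Hence $a_N\le C/|\zeta_1|$, and $a_N\to G$ almost everywhere, according to whether the stationary point $\zeta_2/(2\zeta_1)$ lies in the interval. If $|\zeta_2|\ge2|\zeta_1|$, then $2\zeta_1s-\zeta_2$ is monotone in $s$ and has modulus at least $|\zeta_2|/2$. The integral is then at most $\min\{1,C/(N|\zeta_2|)\}$, so $a_N\le C/|\zeta_2|$. This proves the envelope bound. Since $\int a_N=1=\int G$, Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\subsection{Phase codes}
For $\mathbf x\in\C^N$, the discrete AF of \cite{pmsa} is
\[
\mathbf A[p,k]=\Big|\sum_{n=0}^{N-1}\mathbf x[n]\overline{\mathbf x[n-p]}e^{-2\pi\ii nk/N}\Big|^2,
\]
with indices modulo $N$. Alltop's sequence fills the whole period and has $\mathbf A[p,k]=N$ for all $p\ne0$. For codes that fill at most half the period, which is the time-limited case of \cite{pmsa}, a separate and elementary argument gives an explicit lower bound on the ripple.

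\begin{theorem}
\label{thm:codes}
Let $41\le S\le N/2$. Suppose that $|\mathbf x[n]|=1$ for $0\le n<S$ and $\mathbf x[n]=0$ for $S\le n<N$. Put $q=\lfloor e^{-3}S\rfloor-1$. Then, for all real numbers $b_p$,
\begin{equation}
\frac1N\sum_{0<|p|<S}\ \sum_{k=0}^{N-1}\big(\mathbf A[p,k]-b_p\big)^2\ \ge\ q^2(2q-1)=\big(2e^{-9}-o(1)\big)S^3 .
\label{eq:codes}
\end{equation}
\end{theorem}
\begin{proof}
Since $N\ge2S$, no index wraps around, and we may regard $\mathbf x$ as a sequence on $\mathbb Z$ supported in $[0,S)$. For $|p|<S$,
\[
\mathbf A[p,k]=\sum_{|h|<S}c(p,h)e^{-2\pi\ii hk/N},\qquad c(p,h)=\sum_n\mathbf x[n]\,\overline{\mathbf x[n+p]}\,\overline{\mathbf x[n+h]}\,\mathbf x[n+p+h].
\]
The modulus $|c(p,h)|$ is unchanged by interchanging $p$ and $h$ or by changing either sign. By Parseval's identity, the left side of \eqref{eq:codes} is at least
\begin{equation}
\sum_{p,h\ne0}|c(p,h)|^2\ge8\sum_{p>h\ge1}|c(p,h)|^2 .
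\label{eq:parseval}
\end{equation}

For $1\le d\le S-q$ define $\mathbf m_d\in\C^{2S-1}$ by $\mathbf m_d[2n+d]=\mathbf x[n]\mathbf x[n+d]$ for $0\le n<S-d$, with all other entries zero. Then $\|\mathbf m_d\|_2^2=S-d\ge q$. Vectors whose indices have different parity are orthogonal. For $d>d'$ of the same parity,
\[
\langle\mathbf m_d,\mathbf m_{d'}\rangle=c\big(\tfrac{d+d'}2,\tfrac{d-d'}2\big).
\]
Let $\mathbf M$ have the normalized vectors $\mathbf m_d/\sqrt{S-d}$ as columns. The right side of \eqref{eq:parseval} is then at least $4q^2\|\mathbf M^H\mathbf M-\mathbf I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

As in the proof of the Welch bound, we pass to $\mathbf T=\mathbf M\mathbf M^H$, which has the same nonzero eigenvalues $\lambda_i$ as $\mathbf M^H\mathbf M$. By convexity of $(\lambda-1)_+^2$,
\[
\|\mathbf M^H\mathbf M-\mathbf I\|_F^2\ge\sum_i(\lambda_i-1)_+^2\ge\sum_s(\mathbf T[s,s]-1)_+^2 .
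\]
Consider the $2q-1$ indices $s$ with $|s-(S-1)|\le q-1$. For these, $|\mathbf m_d[s]|=1$ whenever $d\equiv s\pmod2$. So $\mathbf T[s,s]$ is the sum of $1/j$ over the integers $j\in[q,S-1]$ of one parity. As $1/j\ge\frac12\int_j^{j+2}dt/t$, we get $\mathbf T[s,s]\ge\frac12\log\frac S{q+1}\ge\frac32$. Hence $\|\mathbf M^H\mathbf M-\mathbf I\|_F^2\ge(2q-1)/4$, and \eqref{eq:codes} follows.
\end{proof}

The mean of $\mathbf A[p,\cdot]$ is $S-|p|$, and $\sum_{0<|p|<S}(S-|p|)^2=(\frac23+o(1))S^3$. The root-mean-square ripple relative to this pedestal is therefore at least $\sqrt3\,e^{-9/2}-o(1)$, which exceeds $1.9\%$ for large $S$.

\section{Summary}
\label{sec:summary}
For fixed square-integrable specifications and the mean-square error, the position of the origin decides whether AF synthesis is asymptotically possible up to a scale factor. Around the origin no specification is attainable, although the classical constraints \textbf{P1}--\textbf{P4} admit the ideal thumbtack. Away from the origin every shape is attainable at a small enough volume. The reason is that a ripple-free AF on any zone requires strong sidelobes near the mainlobe.

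Several questions remain. We have not treated zones with the origin on their boundary, and the best volume in Theorem~\ref{thm:free} is known only in case (b). For the amplitude cost, Corollary~\ref{cor:ceiling} needs an envelope near the origin. We do not know whether a bounded profile around the origin can be approached in that cost if thin, tall ridges are allowed. Finally, we do not claim that the logarithmic rate in Theorem~\ref{thm:main} or the constant in Theorem~\ref{thm:codes} is sharp. The best value of the latter would be the AF analogue of the optimal merit factor.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\subsection{Preliminaries to the proof}
For $h\in L^1\cap L^2(\R^2)$, the Gowers $U^2$ norm is given by
\[
\|h\|_U^4=\int\Big|\int h\big(u+\tfrac s2\big)\overline{h\big(u-\tfrac s2\big)}\,du\Big|^2ds=\|\F h\|_4^4 .
\]
It is unchanged when $h$ is multiplied by a plane wave $e^{\ii(\beta+b\cdot u)}$. The Hausdorff--Young inequality gives $\|h\|_U\le\|h\|_{4/3}$.

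Fix a real, even Schwartz function $\kappa$ with $\|\kappa\|_U=1$ and $\supp\F\kappa\subset B_{1/8}$. Fix also the probability density $\omega(u)=\pi^{-1}(1+|u|)^{-3}$. It satisfies
\begin{equation}
\omega(u-v)\le(1+|u|)^3\,\omega(v).
\label{eq:peetre}
\end{equation}

The first lemma bounds the plane-wave content of $\chi$ at scale $\ell$, over the whole plane, by the sidelobes in an annulus. It holds for every waveform.

\begin{lemma}
\label{lem:upper}
For every unit-energy $x$, every $r>0$ and every $0<\ell\le1$,
\[
I:=\int_{\R^2}\big\|\kappa(\cdot)\,\chi(z+\ell\,\cdot)\big\|_U^4\,dz\le C_r\Big(\int_{r<|z|<1/\ell}A^2+\ell^4\Big).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: An exact formula.} Put $Q_s(z)=\chi(z+\frac s2)\overline{\chi(z-\frac s2)}$ and $P_s(u)=\kappa(u+\frac s2)\kappa(u-\frac s2)$. Then
\[
I=\iint\Big|\int Q_{\ell s}(z+\ell u)P_s(u)\,du\Big|^2dz\,ds .
\]
The function $P_s$ is even, and $\F Q_{\ell s}=Q_{\ell s}$ by Lemma~\ref{lem:sussman}. Plancherel's theorem in $z$ gives
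\[
I=\iint A\big(w+\tfrac{\ell s}2\big)A\big(w-\tfrac{\ell s}2\big)\,|\F P_s(\ell w)|^2\,dw\,ds .
\]
Here $\F P_s$ is supported in $B_{1/4}$, and $|\F P_s|^2\le\|P_s\|_1^2\le C\omega(s)$. With $\omega_\ell=\ell^{-2}\omega(\cdot/\ell)$, we obtain
\begin{equation}
I\le C\iint_{|p+q|\le1/(2\ell)}A(p)A(q)\,\omega_\ell(p-q)\,dp\,dq .
\label{eq:Ibound}
\end{equation}

\textbf{Step 2: Smoothing.} Take a smooth, even $\psi\ge0$ that is positive exactly on $B_{1/2}$, with $\|\psi\|_2=1$. Put $\theta=\psi*\psi$ and $\rho=\F\theta=(\F\psi)^2$. Then $0\le\theta\le1$, $\theta$ vanishes outside $B_1$, and $\theta$ is bounded below on $\overline{B_{1/2}}$. Also, $\rho$ is an even Schwartz probability density. Define
\[
\rho_\ell=\ell^{-2}\rho(\cdot/\ell),\qquad h_0=\theta(\ell\,\cdot)A,\qquad h=\rho_\ell*h_0 .
\]
Where $|p-q|>1/(2\ell)$ we have $\omega_\ell(p-q)\le C\ell^4$. By \textbf{P2}, this region contributes at most $C\ell^4$ to \eqref{eq:Ibound}. In the remaining region $|p|,|q|\le1/(2\ell)$, so $A\le Ch_0$ at both points. By \eqref{eq:peetre}, $\omega\le C\,\rho*\rho*\omega$. Since $h_0\ge0$, it follows that
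\begin{equation}
I\le C\langle h_0*\omega_\ell,h_0\rangle+C\ell^4\le C\langle h*\omega_\ell,h\rangle+C\ell^4\le C\|h\|_2^2+C\ell^4 .
\label{eq:Ih}
\end{equation}

\textbf{Step 3: Removing the central disc.} By \textbf{P4}, $\F h=\theta(\ell\,\cdot)(\rho_\ell*A)$. Hence
\[
h(z)-\F h(z)=\int\rho_\ell(u)\big(\theta(\ell z-\ell u)-\theta(\ell z)\big)A(z-u)\,du .
\]
The function $\theta$ is Lipschitz, $\int|u|\rho_\ell(u)\,du\le C\ell$, and $\|A\|_2\le1$ by \textbf{P1} and \textbf{P2}. So $\|h-\F h\|_2\le C\ell^2$. Next, split $h_0$ into its parts outside and inside $B_r$. This gives
\[
\|h\|_{L^2(\R^2\setminus B_{r+1})}\le\|h_0\|_{L^2(\R^2\setminus B_r)}+\|A\|_2\int_{|u|\ge1}\rho_\ell\le\Big(\int_{r<|z|<1/\ell}A^2\Big)^{1/2}+C\ell^2 .
\]
The same bound then holds for $\F h$. By Lemma~\ref{lem:ab} with $R=r+1$, it holds for $\|h\|_2$ up to a factor $C_r$. Substituting in \eqref{eq:Ih} completes the proof.
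\end{proof}

It is classical that a band-limited function of constant modulus is a plane wave. We need a stable version.

\begin{lemma}
\label{lem:wave}
For every $D>0$ there are $\eta_0\in(0,1)$ and $C_D$ such that the following holds. Let $g\in L^2(\R^2)$ have spectrum in $[-D,D]^2$, and suppose that $\int\big||g|^2-1\big|\,\omega\le\eta$ with $0<\eta\le\eta_0$. Then there are $\beta\in\R$ and $b\in\R^2$ with
\[
\big|g(u)-e^{\ii(\beta+b\cdot u)}\big|\le C_D\frac{(1+|u|)^2}{\log(1/\eta)}\qquad\text{for all }u\in\R^2 .
\]
\end{lemma}
\begin{proof}
Choose $\Psi$ with $\hat\Psi\in C_c^\infty(\R^2)$ and $\hat\Psi=1$ near $[-2D,2D]^2$. Then $\Psi$ is entire, and $|\Psi(u+\ii v)|\le C_De^{C_D|v|}\omega(u)$. A bounded function $F$ with spectrum in $[-2D,2D]^2$ equals $F*\Psi$. By \eqref{eq:peetre}, its entire extension satisfies
\begin{equation}
|F(u+\ii v)|\le C_De^{C_D|v|}(1+|u|)^3\int|F|\,\omega .
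\label{eq:extend}
\end{equation}
Put $g^*(w)=\overline{g(\overline w)}$ for $w\in\C^2$. Apply \eqref{eq:extend} to $F=g$, for which $\int|g|\,\omega\le\sqrt2$, and to $F=gg^*-1$. We find $\Lambda=\Lambda(D)\ge1$ such that
\[
|g(w)|\le e^{\Lambda(1+|w|)},\qquad|g(w)g^*(w)-1|\le\eta\,e^{\Lambda(1+|w|)}\qquad(w\in\C^2).
\]

Let $\eta_0=e^{-4\Lambda}$, $M=\log(1/\eta)$ and $R=M/(4\Lambda)\ge1$. Note that $\sqrt\eta\le1/M\le1/4$. On the complex ball $|w|\le R$ we have $|g|,|g^*|\le e^{M/2}$ and $|gg^*-1|\le\sqrt\eta$. Hence $|g|\ge\frac12e^{-M/2}$ there. So $g=e^\Phi$ on this ball, with $\Phi$ holomorphic and $|\operatorname{Re}\Phi|\le M$. The interior estimates for the harmonic function $\operatorname{Re}\Phi$, with the Cauchy--Riemann equations, bound all second derivatives of $\Phi$ on $|w|\le R/2$ by $CM/R^2\le C_D/M$.

For real $u$ with $|u|\le R/2$, Taylor's formula now gives $|\operatorname{Im}\Phi(u)-\beta-b\cdot u|\le C_D|u|^2/M$ with real $\beta$ and $b$. Also $\big||g(u)|-1\big|\le\sqrt\eta\le1/M$. This proves the claim for such $u$. For $|u|>R/2$, \eqref{eq:extend} gives $|g(u)|^2\le1+C_D\eta(1+|u|)^3$. The left side of the claim is then at most
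\[
2+C_D\sqrt\eta\,(1+|u|)^{3/2}\le\frac{16\Lambda|u|}M+\frac{C_D(1+|u|)^{3/2}}M ,
\]
as required.
\end{proof}

\subsection{Proof of the theorem}
Write $\chi_N=\chi_{x_N}$, and extend $G$ by zero outside $\Omega$.

\textbf{Step 1: Band-limiting.} The transform $\F\chi_x$ is the Wigner distribution of $x$. It vanishes for $|t|>DL$ if $x$ does, and for $|f|>DL$ if $\hat x$ does \cite{groechenig}. Moreover $\|\chi_x-\chi_y\|_2\le(\|x\|_2+\|y\|_2)\|x-y\|_2$. Comparing $x_N$ with its truncation in time, and then with its truncation in frequency, we see that the $L^2$ norm of $\F\chi_N$ outside $[-DL,DL]^2$ tends to zero. Put
\[
\chi_N'=\F\big(\one_{[-DL,DL]^2}\F\chi_N\big),\qquad a_N'(\zeta)=N|\chi'_N(L\zeta)|^2 .
\]
Then $\|\chi_N-\chi_N'\|_2\to0$ and $\|a_N-a_N'\|_1\to0$. For $\zeta\in\R^2$ define the local fields
\[
g_\zeta(u)=L\,\chi_N(L\zeta+u/L),\qquad g'_\zeta(u)=L\,\chi'_N(L\zeta+u/L).
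\]
The function $g'_\zeta\in L^2(\R^2)$ has spectrum in $[-D,D]^2$, and $|g'_\zeta(u)|^2=a_N'(\zeta+u/N)$. For $1\le K\le L$, Lemma~\ref{lem:upper} with $\ell=K/L$ becomes, after multiplication by $N$,
\begin{equation}
\int_{\R^2}\|\kappa\,g_\zeta(K\cdot)\|_U^4\,d\zeta\le C_r\Big(\int_{r/L<|\zeta|<1/K}a_N^2+\frac{K^4}N\Big).
\label{eq:rescaled}
\end{equation}

\textbf{Step 2: Choice of scale.} Let $\eta=8\varepsilon$ and $M=\log(1/\eta)$. If $g$ satisfies the hypotheses of Lemma~\ref{lem:wave} and $K\ge1$, then $\kappa\,g(K\cdot)$ differs from $\kappa$ times a plane wave by at most $C_2K^2/M$ in $L^{4/3}$. Here $C_2$ depends only on $D$. We take $K=\sqrt{M/(4C_2)}$, so that every such $g$ satisfies
\begin{equation}
\|\kappa\,g(K\cdot)\|_U\ge\tfrac34 .
\label{eq:threequarters}
\end{equation}
Choose $\varepsilon_0\le\min\{1/64,\eta_0/8\}$ so small that $K\ge1$ for all $\varepsilon\le\varepsilon_0$. Since $M\ge\frac12\log(1/\varepsilon)$, we have $1/K\le\delta$ with $C_1=\sqrt{8C_2}$. The number $K$ does not depend on $N$.

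\textbf{Step 3: Many local fields have nearly constant modulus.} Take a compact set $\Omega_0\subset\Omega$ with $\int_{\Omega_0}G\ge V/2$. Put
\[
e_N(\zeta)=\int\big||g'_\zeta(u)|^2-G(\zeta)\big|\,\omega(u)\,du,\qquad d_N(\zeta)=\int|g_\zeta-g'_\zeta|^2\,\omega .
\]
By Fubini's theorem, $\int d_N=\|\chi_N-\chi_N'\|_2^2\to0$. For fixed $u$ and large $N$ we have $\Omega_0+u/N\subset\Omega$, and therefore
\[
\int_{\Omega_0}\big|a'_N(\zeta+u/N)-G(\zeta)\big|\,d\zeta\le\|a_N'-a_N\|_1+\int_\Omega|a_N-G|+\|G(\cdot+u/N)-G\|_1 .
\]
By \eqref{eq:hyp}, the upper limit of the left side is at most $\varepsilon V$. The left side is also at most $1+V$ for all $u$ and $N$. Integrating against $\omega$ and using Fatou's lemma gives $\limsup\int_{\Omega_0}e_N\le\varepsilon V$.

H\"older's inequality gives $\|\kappa\,(g_\zeta-g'_\zeta)(K\cdot)\|_{4/3}\le C_K\sqrt{d_N(\zeta)}$. Let $\lambda=(4C_K)^{-2}$, and define
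\[
E_N=\big\{\zeta\in\Omega_0:\ G(\zeta)>0,\quad e_N(\zeta)\le8\varepsilon\,G(\zeta),\quad d_N(\zeta)\le\lambda\,G(\zeta)\big\}.
\]
Then
\[
\int_{\Omega_0\setminus E_N}G\le\frac1{8\varepsilon}\int_{\Omega_0}e_N+\frac1\lambda\int d_N\le\frac V8+o(1).
\]
So $\int_{E_N}G\ge V/4$ for large $N$.

\textbf{Step 4: Conclusion.} For $\zeta\in E_N$, the function $g'_\zeta/\sqrt{G(\zeta)}$ satisfies the hypotheses of Lemma~\ref{lem:wave}. By \eqref{eq:threequarters} and the choice of $\lambda$,
\[
\|\kappa\,g_\zeta(K\cdot)\|_U\ge\big(\tfrac34-\tfrac14\big)\sqrt{G(\zeta)} .
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{eq:rescaled} is therefore at least
\[
\frac1{16}\int_{E_N}G^2\ge\frac1{16|\Omega|}\Big(\int_{E_N}G\Big)^2\ge\frac{V^2}{256\,|\Omega|}.
\]
Letting $N\to\infty$ in \eqref{eq:rescaled} proves \eqref{eq:tradeoff} with $c_r=1/(256\,C_r)$. \qed

\section{Proof of Theorem~\ref{thm:free}}
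\label{app:free}
\subsection{Preliminaries to the proof}
Let $y=\one_{[-1/2,1/2]}$. For a nonnegative $\varphi\in C_c^\infty(\R^2)$, define the pulse train
\[
x_\varphi(t)=\sum_{j\in\mathbb Z}p_j\big(L(t-j)\big),\qquad p_j(s)=\int\varphi(j/L,\xi)\,e^{2\pi\ii\xi s}\,d\xi .
\]
Only $O(L)$ terms are nonzero, and the $p_j$ lie in a fixed bounded subset of the Schwartz space. The $j$-th term has Fourier transform $L^{-1}\varphi(j/L,f/L)e^{-2\pi\ii jf}$. Inner products of distinct terms decay faster than any power of $L$. A Riemann sum therefore gives $\|x_\varphi\|_2\to\|\varphi\|_2$.

We say that functions converge \emph{boundedly} on a bounded set if they are uniformly bounded there for large $L$ and converge in measure.

\begin{lemma}
\label{lem:hologram}
Let $\varphi,\varphi'\in C_c^\infty(\R^2)$ be nonnegative. As $L\to\infty$, the following limits hold boundedly.
\begin{enumerate}
\item[(i)] $L|\chi_{x_\varphi,y}(L\zeta)|\to\varphi(\zeta)$ on every bounded set.
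\item[(ii)] $L\chi_y(L\zeta)\to0$ on every bounded set at positive distance from the origin.
\item[(iii)] $L\chi_{x_\varphi,x_{\varphi'}}(L\zeta)\to0$ on every bounded set at positive distance from $\supp\varphi-\supp\varphi'$.
\end{enumerate}
In each case the uniform bound holds at every point of the set.
\end{lemma}
\begin{proof}
(i) With $(\tau,f)=L\zeta$, we have $|\chi_{x_\varphi,y}(\tau,f)|=\big|\int_{|t-\tau|\le1/2}x_\varphi(t)e^{-2\pi\ii ft}dt\big|$. Each term of $x_\varphi$ has $L^1$ norm $O(1/L)$. Its $L^1$ norm outside $|t-j|\le L^{-1/2}$ decays faster than any power of $L$. This gives the uniform bound. If $|\tau-j|\le\frac12-L^{-1/2}$ for some integer $j$, then up to a negligible error the integral is the Fourier transform of the $j$-th term alone. Thus $L|\chi_{x_\varphi,y}(L\zeta)|=\varphi(j/L,\zeta_2)+o(1)=\varphi(\zeta)+o(1)$ uniformly. The remaining points $\zeta$ of a bounded set have measure $O(L^{-1/2})$.

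(ii) The function vanishes for $|\zeta_1|\ge1/L$, and its modulus is at most $1/(\pi|\zeta_2|)$.

(iii) Expand into $O(L^2)$ pairs of short pulses, with indices $j$ and $j'$. By Plancherel's theorem, a pair contributes zero unless $((j-j')/L,\zeta_2)\in\supp\varphi-\supp\varphi'$. In that case $|L\zeta_1-(j-j')|$ is at least a positive constant times $L$. The two pulses are then so far apart in time that their contribution decays faster than any power of $L$.
\end{proof}

\subsection{Proof of the theorem}
\textbf{Sufficiency.} We choose open sets $Z_1,\dots,Z_m\subset\Omega$ with two properties. The $2m$ sets $\pm Z_i$ are disjoint and cover $\Omega$ up to a null set. Each difference set $Z_i-Z_i$ is at positive distance from $\Omega$. In general, we cut $\Omega\cap\{\zeta_1>0\}$ by a grid of squares of diameter less than $\frac12\operatorname{dist}(0,\Omega)$. In case (b) we take $m=1$ and $Z_1=Z$. Here $Z$ and $-Z$ are disjoint, because $Z$ is convex and omits the origin. We show that $v(\Omega)=1/(2m)$ works.

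Let $V\le1/(2m)$. Suppose first that
\[
G(\zeta)=\sum_{i=1}^m\big(\varphi_i(\zeta)^2+\varphi_i(-\zeta)^2\big),\qquad0\le\varphi_i\in C_c^\infty(Z_i).
\]
Put $n_i=\|\varphi_i\|_2$, and omit the indices with $n_i=0$. Since $\sum n_i^2=V/2$, we have $2\sum n_i\le\sqrt{2mV}\le1$. Let $\Omega\subset B_R$, and let $T_i$ be the delay by $4iRL$. Define
\begin{equation}
X_N=\Big(1-2\sum_in_i\Big)^{1/2}y+\sum_{i=1}^mT_i\big(n_i^{-1/2}x_{\varphi_i}+n_i^{1/2}y\big).
\label{eq:waveform}
\end{equation}
The first term, which we call block $0$, absorbs the unused energy.

Expand $L\chi_{X_N}(L\zeta)$ for $\zeta\in\Omega$. Up to phase, a term that couples two different blocks is one of the functions in Lemma~\ref{lem:hologram}, evaluated at a point of modulus at least $3R$. It tends to zero boundedly. Within a block, the self-terms tend to zero boundedly by (ii) and (iii). The two cross terms of block $i\ge1$ have coefficient one, and by (i) their moduli tend boundedly to $\varphi_i(\zeta)$ and $\varphi_i(-\zeta)$. These limits have disjoint supports. Hence $N|\chi_{X_N}(L\zeta)|^2\to G(\zeta)$ boundedly on $\Omega$, and so in $L^2(\Omega)$.

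The uniform bounds in Lemma~\ref{lem:hologram} also show that the inner product of any two distinct constituents of \eqref{eq:waveform} is $O(1/L)$. Therefore $\|X_N\|_2\to1$. The family $x_N=X_N/\|X_N\|_2$ is $D$-admissible with $D=(4m+2)R$, and it satisfies \eqref{eq:error}.

For general $G\in L^2(\Omega)$, approximate $\sqrt G$ in $L^4(Z_i)$ by nonnegative $\varphi_i\in C_c^\infty(Z_i)$ with $\|\varphi_i\|_2^2\le\int_{Z_i}G$. The resulting profiles have volume at most $V$ and converge to $G$ in $L^2(\Omega)$. Since $D$ depends only on $\Omega$, a diagonal choice gives a $D$-admissible family that satisfies \eqref{eq:error}.

\textbf{Necessity in (b).} Let $Z'$ be the closed $\sigma$-neighbourhood of $Z$, with $\sigma>0$ so small that $Z'\cap(Z'-Z')=\emptyset$. Put $\Omega'=Z'\cup(-Z')$. No three points of $\Omega'$ sum to zero. Indeed, if all three lay in $Z'$, or all in $-Z'$, convexity would give $0\in Z'$. Otherwise, a point of $Z'$ would be a difference of two points of $Z'$. Both cases contradict the choice of $\sigma$.

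Call $p,q\in\R^2$ adjacent if $p-q\in L\Omega'$. This graph has no triangles, and we apply the weighted form of Mantel's theorem \cite{motzkin}, whose proof is short. Let $Y,Y'$ be as in Lemma~\ref{lem:spectrogram} for the waveform $x_N$, and let $\deg(p)$ be the probability that $Y'$ is adjacent to $p$. Adjacent points have no common neighbour, so $\deg(p)+\deg(q)\le1$ for them. Integrating over adjacent pairs gives $2\,\mathbb E[\deg(Y)^2]\le\mathbb E[\deg(Y)]$, and hence $\mathbb E[\deg(Y)]\le1/2$. By Lemma~\ref{lem:spectrogram},
\[
\int_\Omega a_N=\int_{L\Omega}A\le\int_{L\Omega'}A*\Gamma+\int_{|z|>\sigma L}\Gamma\le\frac12+o(1).
\]
If \eqref{eq:error} holds, the left side tends to $V$. Hence $V\le1/2$. \qed

\end{document}
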